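# The Number of Function Values Needed to Certify a Nonsmooth Convex Minimum

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper determines, up to constant factors, how many function values are needed to prove that a minimizer of a nonsmooth convex function is nearly optimal. For convex 1-Lipschitz functions of $n\ge2$ variables and accuracy $\epsilon\le1/2$ on a unit ball, the worst-case number is $\Theta(n\log\min\{n,1/\epsilon\})$. The points may depend on the function, but the proof of optimality uses only convexity and the observed values. Thus the $O(n)$ values of a pattern search poll do not suffice at all accuracies, even with a perfect surrogate, while $O(n\log n)$ values do. The $O(n\log n)$ bound extends to convex constraints with nonempty interior that are known only through infinite function values. For weakly convex objectives, polls of this size characterize Clarke stationarity.

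**Key words:** Pattern search, nonsmooth optimization, optimality certificate, surrogate-based optimization, hidden constraints, evaluation complexity.

## 1 Introduction

Audet and Dennis [2] divide a pattern search iteration into a SEARCH step and a POLL step. The SEARCH may rely on any surrogate for the objective [4]. The POLL spends $O(n)$ true function values and supplies the guarantees. If the objective is Lipschitz near the limit of a refining subsequence, they show that its Clarke derivative [7] there is nonnegative in the finitely many directions that were polled infinitely often. To obtain stationarity, they assume strict differentiability and a finite set of generators for the tangent cones of the feasible region.

The smoothness assumption cannot simply be dropped [1]. Mesh adaptive direct search [3] replaces both assumptions by an asymptotically dense set of directions, so its guarantee rests on infinitely many evaluations. Our purpose is to find what one finite poll must cost without these assumptions, if a surrogate may tell us where to place it.

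We consider the problem

$$\min_{x\in\Omega} f(x),$$

where $f$ and $\Omega\subseteq\mathbb R^n$ are convex unless stated otherwise. Let $B(x,r)$ denote a closed Euclidean ball, and let $\mathcal F$ be the class of convex 1-Lipschitz functions on $\mathbb R^n$. A finite set $X\ni\hat x$ is an *$\epsilon$-certificate* for $f$ at $\hat x$ if every convex function $g$ that agrees with $f$ on $X$ satisfies $g\ge f(\hat x)-\epsilon$ on $B(\hat x,1)$. Any deterministic stopping test that proves this inequality from convexity and function values must have evaluated such a set.

Let $N(n,\epsilon)$ be the least number such that every $f\in\mathcal F$ has, at each of its unconstrained minimizers, an $\epsilon$-certificate of at most that size. Our main result is that there are absolute constants $c,C>0$ with

$$c\,n\log\min\{n,1/\epsilon\}\ \le\ N(n,\epsilon)\ \le\ C\,n\log\min\{n,1/\epsilon\}\qquad(n\ge2,\ 0<\epsilon\le\tfrac12).\tag{1}$$

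The usual certificate is a small convex combination of subgradients, as in Nemirovski, Onn and Rothblum [18]. It may require on the order of $\min\{n,\epsilon^{-2}\}$ subgradients. Estimating each by differences, as in [13] or [16], costs $O(n\min\{n,\epsilon^{-2}\})$ values. We know of no better earlier upper bound for general convex functions, and of no superlinear lower bound. For the special problem of weighted minimum cut with cut queries, Lee [15] recently found certificates of size $O(n\log^2n)$.

It is instructive to compare (1) with the cost of finding a minimizer on a ball. Protasov's method [21] uses $O(n^2\log n\log(1/\epsilon))$ values. Kerger [12] proved that every deterministic method needs at least a constant times $n^2/\log n$ values when $\epsilon$ is a small multiple of $n^{-1/2}$. At that accuracy, verifying a solution is therefore cheaper than finding one by a factor of nearly $n$.

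For the upper bound, we arrange many ordinary polls so that they share most of their points. The geometric idea comes from Dobbins [8], whose theorem implies that every point of a $2d$-dimensional polytope is the midpoint of two points in $d$-dimensional faces. We prove a quantitative analogue for arbitrary Lipschitz convex functions. The lower bound starts from linear perturbations that vanish at the evaluated points, as in the cut dimension method of Graur et al. [10]. Such perturbations show only that some gradients remain uncertain. A product construction turns that uncertainty into one direction of undetected descent.

The paper is organized as follows. Section 2 describes the polls and an algorithm that uses them. Section 3 proves the upper bound and its consequence for Clarke stationarity, and then treats the lower bound, constraints and surrogates. We end with some remarks on what is left open.

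## 2 Compound Polls

Throughout, $n\ge2$, $0<\epsilon\le1/2$ and

$$\mu=\min\{n,1/\epsilon\},\qquad \kappa=\frac1{2\sqrt n}.$$

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive absolute constants whose values may change.

An *ordinary poll* consists of a center $y$ and a finite set $Y\not\ni y$ such that, for every $u\in\mathbb R^n$, some $x\in Y$ satisfies

$$u^T(x-y)\ge\kappa\|u\|\,\|x-y\|.\tag{2}$$

Thus the directions $x-y$ form a positive spanning set with cosine measure [14] at least $\kappa$. Their lengths may differ widely.

A *compound poll* is a finite family of ordinary polls $(y_i,Y_i)$. Its *size* is the number of distinct points, including centers. A function $g$ that is finite at these points *passes the $\epsilon$-test for the vector $v$* if there are slopes $v_i\in\mathbb R^n$ such that

$$g(x)-g(y_i)-v_i^T(x-y_i)\le\kappa\epsilon\|x-y_i\|\quad\text{for all } i\text{ and }x\in Y_i,\tag{3}$$

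$$\operatorname{dist}\big(v,\operatorname{conv}\{v_i\}\big)\le\epsilon.\tag{4}$$

For unconstrained problems we take $v=0$. Unlike a classical poll, this test uses the values themselves, and not only comparisons with the incumbent.

We will see that a suitable poll can be designed from a surrogate alone. This suggests the following algorithm for a convex $f:\mathbb R^n\to\mathbb R$ and a known nonempty closed convex set $\Omega\subseteq B(0,1)$.

**A Basic Certifying Algorithm**

- INITIALIZATION: Choose $\epsilon$, let $\delta$ be the tolerance in Corollary 3.5, and set $k=0$.
- SEARCH STEP: Evaluate $f$ at finitely many points, possibly none, and choose a surrogate $s_k\in\mathcal F$. Let $x_k$ minimize $s_k$ on $\Omega$. Choose $v\in\partial s_k(x_k)$ with $v^T(z-x_k)\ge0$ for all $z\in\Omega$.
- POLL STEP: Evaluate $f$ on the set $X_k$ that Corollary 3.5 provides for $s_k$, $x_k$ and $v$. If $|f-s_k|\le\delta$ on $X_k$, stop and return $x_k$.
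- UPDATE: Otherwise record the values, increase $k$, and return to the SEARCH step. ■

Nothing is assumed about the accuracy of the surrogate away from $X_k$. This algorithm may evaluate $f$ outside $\Omega$. Certificates for the barrier approach are given in Section 3.2.

## 3 Key Certification Results

We first show that passing the test proves something.

**Lemma 3.1** *Let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex and finite on a compound poll. If (3) holds, then $\emptyset\ne\partial g(y_i)\subseteq B(v_i,\epsilon)$ for each $i$. If (4) also holds and the poll lies in $B(\hat x,r)$, then for every $z$,*

$$g(z)\ge\min_i g(y_i)+v^T(z-\hat x)-2\epsilon\|z-\hat x\|-r\big(\epsilon+\max_i\|v_i\|\big).$$

**Proof.** By (2), $y_i$ is interior to $\operatorname{conv}Y_i$, so $g$ has a subgradient there. For any such subgradient $\gamma_i$, choose $x\in Y_i$ satisfying (2) with $u=\gamma_i-v_i$. Then

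$$\kappa\|\gamma_i-v_i\|\,\|x-y_i\|\le g(x)-g(y_i)-v_i^T(x-y_i)\le\kappa\epsilon\|x-y_i\|.$$

This proves the first claim. By (4), some convex combination of the $\gamma_i$ is within $2\epsilon$ of $v$. The second claim follows by taking that combination of the inequalities $g(z)\ge g(y_i)+\gamma_i^T(z-\hat x)+\gamma_i^T(\hat x-y_i)$. ∎

The construction requires two lemmas. In both, $1\le d\le n$, the function $f$ is convex and 1-Lipschitz on $\mathbb R^d$, $v\in\partial f(x)$ and $r>0$. We fix $\alpha\in(0,1]$ and put $\theta=c_0(\alpha/n)^7$, where $c_0\in(0,1]$ is a sufficiently small absolute constant.

Call a triple $(y,a,W)$ *$h$-flat* if $a\in\partial f(y)$ and the subspace $W$ has an orthonormal basis such that

$$f(y+hw)-f(y)-h\,a^Tw\le4\alpha h$$

whenever $w$ or $-w$ belongs to that basis. The first lemma uses the familiar fact that a convex function is nearly affine around most points; see [16].

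**Lemma 3.2** *The vector $v$ is within $2\alpha$ of a convex combination of the slopes $a$ of at most $d+1$ triples $(y,a,\mathbb R^d)$ that are $\theta r$-flat and have $y\in B(x,r)$.*

**Proof.** Put $h=\theta r$. For a unit vector $u$, consider the cube with center $x+ru/2$ and half-side $\rho=\alpha r/(4\sqrt d)$. It lies in $B(x,r)$. If $y$ is in this cube and $a\in\partial f(y)$, then $(a-v)^T(y-x)\ge0$ and $\|a-v\|\le2$. Hence $(a-v)^Tu\ge-\alpha$.

For a 1-Lipschitz function $\phi$ of one variable, the integral of $\phi(t+h)+\phi(t-h)-2\phi(t)$ over any interval is at most $2h^2$, by cancellation. So at some $y$ in the cube, the $d$ coordinate second differences of $f$ sum to at most $dh^2/\rho\le4\alpha h$. For $a\in\partial f(y)$, each second difference is the sum of the two nonnegative errors $f(y\pm he_j)-f(y)\mp ha_j$. Thus $(y,a,\mathbb R^d)$ is $h$-flat.

Since $u$ was arbitrary, separation shows that $v$ is within $\alpha$ of the closed convex hull of these slopes. Carathéodory's theorem completes the proof. ∎

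Used alone, this lemma gives polls of quadratic size. The next lemma is the key to doing better. Two points suffice if we ask for flatness in only half of the directions.

**Lemma 3.3** *If $d\ge2$, there are two $\theta r$-flat triples $(y_\pm,a_\pm,W_\pm)$ with*

$$y_\pm\in B(x,r),\qquad \dim W_\pm=\lfloor d/2\rfloor,\qquad \|\tfrac12(a_++a_-)-v\|\le2\alpha.$$

**Proof.** Replacing $f$ by $u\mapsto(f(x+su)-f(x))/s$ for a suitable $s>0$, we may assume that $x=0$, $f(0)=0$ and $\theta r=h:=4d/\alpha^2$.

*Smoothing.* Let $F(u)=f(u)-v^Tu+\alpha\|u\|$. Its conjugate $F^*$ is nonnegative, zero on $B(0,\alpha)$, and infinite outside $B(0,3)$. Define

$$H(u)=\log\int\exp\big(u^Tb-F^*(b)\big)\,db.$$

The function $H$ is smooth. Its gradient and its Hessian $\Sigma(u)$ are the mean and covariance of the log-concave density proportional to the integrand. In particular, $\|\nabla H\|\le3$ and $0\prec\Sigma\preceq9I$.

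We use two facts about log-concave distributions. First, a centered log-concave real random variable satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [6, Lemma 2]. Thus $H$ is self-concordant, and by [19, Appendix 1],

$$|\nabla^3H(u)[z,w,w]|\le2\,(z^T\Sigma(u)z)^{1/2}\,w^T\Sigma(u)w.\tag{5}$$

Second, the value of a log-concave density on $\mathbb R^d$ at its mean is at least $e^{-d}$ times its supremum [9]. For $b=\nabla H(u)$, this says that $u^Tb-F^*(b)\ge F(u)-d$. Therefore

$$F(z)\ge F(u)+\nabla H(u)^T(z-u)-d\quad\text{for all }u,z.\tag{6}$$

Integrating over a suitable ball of radius $\alpha/4$ inside $B(0,\alpha)$ gives the first of the bounds

$$\tfrac\alpha2\|u\|+\log\operatorname{vol}B(0,\tfrac\alpha4)\le H(u)\le3\|u\|+\log\operatorname{vol}B(0,3).$$

The second follows from the properties of $F^*$.

*Pairs with opposite gradients.* For $p\in\mathbb R^d$, the function $u\mapsto H(u+p)+H(u-p)$ has a unique minimizer $u(p)$. It is smooth in $p$ by the implicit function theorem. Put $u_\pm=u(p)\pm p$ and $\Sigma_\pm=\Sigma(u_\pm)$. Replacing $p$ by $-p$ interchanges $u_+$ and $u_-$. Comparison with $u=0$ gives

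$$\|u_\pm\|\le\big(12\|p\|+4d\log(12/\alpha)\big)/\alpha.\tag{7}$$

Set

$$\Phi(p)=\nabla H(u_+)=-\nabla H(u_-),\qquad P(p)=(\Sigma_+^{-1}+\Sigma_-^{-1})^{-1}.$$

Differentiating in a direction $\dot p$, we have $\dot\Phi=\Sigma_+\dot u_+=-\Sigma_-\dot u_-$ and $\dot u_+-\dot u_-=2\dot p$. Hence $\dot\Phi=2P\dot p$, and

$$\dot u_+^T\Sigma_+\dot u_++\dot u_-^T\Sigma_-\dot u_-=4\dot p^TP\dot p\le18\|\dot p\|^2.$$

By (5), $\log(w^T\Sigma_\pm w)$ is 9-Lipschitz in $p$ for every $w\neq0$. Consequently,

$$P(p')\succeq e^{-9\|p'-p\|}P(p).\tag{8}$$

*A path on which $P$ is nearly of rank one.* Write $\lambda_k$ for the $k$th largest eigenvalue. Fix all coordinates of $p$ except $p_i$ and $p_j$. The map $(p_i,p_j)\mapsto(\Phi_i,\Phi_j)$ has a positive definite Jacobian, so it is injective. Its image lies in a disk of radius 3. The corresponding $2\times2$ principal minor of $P$ therefore has integral at most $9\pi/4<8$ over the plane.

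The sum of all these minors is at least $\lambda_1(P)\lambda_2(P)\ge\lambda_2(P)^2$. Hence the mean of $\lambda_2(P)^2$ over $[-T,T]^d$ is at most $d^2/T^2$. We take $T=2432\,d^3h^4$.

Choose $p$ uniformly in this cube, and join it to $-p$ by reversing one coordinate at a time. Each of the $d$ legs lies on a chord of the cube that is uniformly distributed among the chords parallel to its axis. So for some $p$, the integrals of $\lambda_2(P)^2$ over these chords sum to at most $2d^3/T$. Every point of a chord is an endpoint of a unit interval in that chord. Since $\int_0^1e^{-18t}dt>1/19$, inequality (8) gives

$$\lambda_2(P)^2\le38d^3/T\quad\text{along the whole path}.\tag{9}$$

*Balancing the two points.* Let $k=\lceil d/2\rceil+1$. The continuous function $\lambda_k(\Sigma_+)-\lambda_k(\Sigma_-)$ has opposite values at the ends of the path. Fix a point of the path where it vanishes, and call the common eigenvalue $\sigma^2$.

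The spans of the first $k$ eigenvectors of $\Sigma_+$ and of $\Sigma_-$ meet in dimension at least two. On their intersection, $z^TP^{-1}z\le2\|z\|^2/\sigma^2$. Thus $\lambda_2(P)\ge\sigma^2/2$, and (9) gives $\sigma\le1/(2h)$. Let $W_\pm$ be spanned by eigenvectors $k,\dots,d$ of $\Sigma_\pm$. Its dimension is $\lfloor d/2\rfloor$.

*Returning to $f$.* Fix a sign, write $u=u_\pm$, and let $w\in W_\pm$ be a unit vector. By (5), the function $t\mapsto(w^T\Sigma(u+tw)w)^{-1/2}$ is 1-Lipschitz. It is at least $2h$ at zero, so it is at least $h$ on $[0,h]$. Integration gives $w^T(\nabla H(u+hw)-\nabla H(u))\le1/h$. Applying (6) at $u+hw$, we obtain

$$F(u+hw)\le F(u)+h\,w^T\nabla H(u)+d+1.$$

With $b=v+\nabla H(u)$, this inequality and (6) imply

$$f(u+hw)-f(u)\le h\,b^Tw+\alpha h+d+1,$$

$$f(z)-b^Tz+\alpha\|z-u\|\ge f(u)-b^Tu-d\quad\text{for all }z.$$

By the second of these, $f(z)-b^Tz+2\alpha\|z-u\|$ has a minimizer $y$, and $\|y-u\|\le d/\alpha$. Its optimality condition gives $a\in\partial f(y)$ with $\|a-b\|\le2\alpha$. By the first,

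$$f(y+hw)-f(y)-h\,a^Tw\le\frac{2d}\alpha+d+1+3\alpha h\le4\alpha h.$$

The two vectors $b$ have midpoint $v$, which gives the claim about $a_\pm$. Finally, (7) yields $\|y\|/h\le CT\sqrt d/(\alpha h)\le C(d/\alpha)^7$. Thus $\|y\|\le h/\theta=r$ when $c_0$ is small enough. ∎

We now apply this lemma recursively. Points placed in the flat directions at one node of the recursion will serve every poll below that node.

**Theorem 3.4** *Let $f\in\mathcal F$, $v\in\partial f(\hat x)$ and $r>0$. There is a compound poll in $B(\hat x,r)$ of size at most $Cn\log\mu$ on which $f$ passes the $\epsilon$-test for $v$, with slopes of norm at most $1+\epsilon$.*

*Moreover, let $\delta=r(\epsilon/n)^{C\log\mu}$. If each point is moved by at most $\delta$, the result is still a compound poll in $B(\hat x,r)$. Every function within $\delta$ of $f$ at the moved points passes the test with the same slopes.*

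**Proof.** Put

$$\alpha=\frac{\epsilon}{48n},\qquad q=\min\{\lceil\log_2n\rceil,\lceil\log_2(16/\epsilon^2)\rceil\},$$

$$r_0=r/4,\qquad h_j=\theta r_j,\qquad r_{j+1}=\alpha h_j/2.$$

Then $q+1\le\min\{n,C\log\mu\}$, and we may assume that $\delta\le\alpha h_q$.

*The tree.* A node at level $j\le q$ carries a point $y$, a subspace $V$ of dimension $d_j=\lceil n/2^j\rceil$, and a slope $p\in\mathbb R^n$. The orthogonal projection $\Pi_Vp$ will be a subgradient at $y$ of the restriction of $f$ to $y+V$. The root carries $\hat x$, $\mathbb R^n$ and $v$.

Apply Lemma 3.3 to this restriction and subgradient, with radius $r_j$, if $j<q$. Apply Lemma 3.2 if $j=q$. Each resulting triple $(y',a,W)$ defines a child with point $y'$, subspace $V\cap W^\perp$ and slope $\Pi_{V^\perp}p+a$. This preserves the subgradient property. Attach to the child the points $y'\pm h_jw$, where $w$ runs through the given basis of $W$.

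The leaves are at level $q+1$. Each leaf defines a poll. Its center $y_i$ and slope $v_i$ are those of the leaf, and $Y_i$ consists of the points attached along the path from the root.

*Conditions (2) and (3).* The bases along a path together form an orthonormal basis of $\mathbb R^n$. For a basis vector $w$ coming from $(y',a,W)$, we have $v_i^Tw=a^Tw$. In particular, $\|v_i\|\le\sqrt n$.

Consider a point $y'+h_jw$ attached at level $j+1$, with either sign of $w$. The leaf lies within $2r_{j+1}=\alpha h_j$ of $y'$. Let $\tilde x$ and $\tilde y$ be the attached point and the leaf after they have been moved. Then

$$\|\tilde x-(y'+h_jw)\|\le\alpha h_j,\qquad\|\tilde y-y'\|\le2\alpha h_j.$$

Every unit vector has inner product at least $n^{-1/2}$ with some signed basis vector. Since $(n^{-1/2}-3\alpha)/(1+3\alpha)\ge\kappa$, condition (2) holds. If $|g-f|\le\delta$ at the moved points, flatness gives

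$$g(\tilde x)-g(\tilde y)-v_i^T(\tilde x-\tilde y)\le4\alpha h_j+2\delta+3(1+\sqrt n)\alpha h_j\le12\sqrt n\,\alpha h_j.$$

The last expression equals $\kappa\epsilon h_j/2$, and $\|\tilde x-\tilde y\|\ge h_j/2$. This proves (3). The first part of Lemma 3.1, applied to $f$, now shows that $\|v_i\|\le1+\epsilon$. All points lie within $2r_0+h_0+\delta\le r$ of $\hat x$.

*Condition (4).* The slope of each parent is within $2\alpha$ of a convex combination of the slopes of its children. The weights are $1/2$ when the parent has level less than $q$. Thus the weighted mean $\bar v$ of the leaf slopes satisfies $\|\bar v-v\|\le2\alpha(q+1)\le\epsilon/2$.

If $d_q=1$, keep all the leaves. There are at most two below each node of level $q$. Otherwise $2^q\ge16/\epsilon^2$, and we use Maurey's sampling argument [20]. Choose independently one child of each node of level $q$, according to its weights. The average of the chosen slopes has mean $\bar v$ and mean square deviation at most $4/2^q\le\epsilon^2/4$. Keep a choice whose average is within $\epsilon/2$ of $\bar v$, and discard the other leaves and their attached points. In both cases (4) holds.

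*The size.* For $j\le q$ we have $2^jd_j\le3n$. Each of the levels $1,\dots,q$ therefore contributes at most $6n$ points. There are at most $2^{q+1}$ retained leaves, each contributing $2d_q+1$ points. The total is at most $6nq+18n$. ∎

In particular, the poll can be rounded to any mesh whose covering radius is at most $\delta$. The upper bound in (1) is the case $v=0$ of the following corollary.

**Corollary 3.5** *Let $f\in\mathcal F$, $v\in\partial f(\hat x)$ and $\delta=(\epsilon/n)^{C\log\mu}$. There is a set $X\subseteq B(\hat x,\epsilon)$ of at most $Cn\log\mu$ points, including $\hat x$, such that every convex $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ with $|g-f|\le\delta$ on $X$ satisfies*

$$g(z)\ge f(\hat x)+v^T(z-\hat x)-\epsilon\max\{1,\|z-\hat x\|\}\quad\text{for all }z.$$

**Proof.** Apply Theorem 3.4 with accuracy $\epsilon/6$ and radius $r=\epsilon/6$, and add $\hat x$. The values of $g$ at the centers are at least $f(\hat x)-2r$. Lemma 3.1 gives the inequality with error at most $(\epsilon/3)\|z-\hat x\|+4r$. ∎

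The same polls give a necessary and sufficient counterpart of Lemma 3.4 of [2] for a class of nonconvex functions. The conclusion covers every direction, and no density assumption is needed.

**Theorem 3.6** *Suppose that $f+\rho\|\cdot\|^2$ is finite and convex near $\hat x$ for some $\rho\ge0$. Then $f^\circ(\hat x;s)\ge0$ for all $s\in\mathbb R^n$ if and only if there are $r_k\to0$, $\epsilon_k\to0$ and compound polls in $B(\hat x,r_k)$, each of size at most $Cn\log n$, on which $f$ passes the $\epsilon_k$-test for $0$.*

**Proof.** The condition on $f^\circ$ means that $0$ belongs to the Clarke subdifferential $\partial f(\hat x)$. Suppose that the polls exist. Near $\hat x$, every $\gamma\in\partial f(y)$ satisfies

$$\gamma^T(x-y)\le f(x)-f(y)+\rho\|x-y\|^2.$$

The argument of Lemma 3.1 then puts $\partial f(y_i)$ within $\epsilon_k+2\rho r_k/\kappa$ of $v_i$. Thus convex combinations of subgradients at points tending to $\hat x$ tend to zero. Since $\partial f$ is upper semicontinuous and $\partial f(\hat x)$ is compact and convex, $0\in\partial f(\hat x)$.

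Conversely, let $0\in\partial f(\hat x)$. The function $f+\rho\|\cdot-\hat x\|^2$ agrees near $\hat x$ with a convex $\Lambda$-Lipschitz function on $\mathbb R^n$, for some $\Lambda>0$, and has subgradient $0$ at $\hat x$. Divide it by $\Lambda$ and apply Theorem 3.4 with accuracy and radius both equal to $r_k\to0$. Multiply the slopes by $\Lambda$. The quadratic term is $2\rho r_k$-Lipschitz on the poll, so $f$ passes with $\epsilon_k=(\Lambda+2\rho/\kappa)r_k$. ∎

### 3.1 A Matching Lower Bound

A certificate need not be a compound poll, and it need not determine any gradient. We now show that no other arrangement of points does better by more than a constant factor. This remains true if the Lipschitz constant is known.

We begin with a lemma which says that $N$ linear equations can effectively control only $2N$ coordinates of a cube. For a finite index set $I$ and $U\subseteq I$, let $\gamma_U\in\mathbb R^I$ have independent standard Gaussian coordinates on $U$ and zeros elsewhere.

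**Lemma 3.7** *Let $K$ be the intersection of $[-1,1]^I$ with a linear subspace of codimension at most $N$, and put $\omega(U)=\mathbb E\max_{t\in K}t^T\gamma_U$. There is a set $U_0\subseteq I$ with $|U_0|\le2N$ such that $\omega(U)\ge|U|/6$ for all $U\subseteq I\setminus U_0$.*

**Proof.** For any $U$, the elements of $K$ supported on $U$ form a central section of $[-1,1]^U$ of some dimension $k\ge|U|-N$. By Vaaler's theorem [23], such a section has volume at least $2^k$. By Urysohn's inequality [22], the Gaussian mean of its support function is at least that of the $k$-dimensional ball of equal volume.

That ball has radius at least $\sqrt{2k/(\pi e)}$, and a standard Gaussian vector in $\mathbb R^k$ has mean norm at least $\sqrt{2k/\pi}$. Hence

$$\omega(U)\ge(|U|-N)/3.$$

Choose a largest set $U_0$ with $\omega(U_0)\le|U_0|/6$; the empty set satisfies this condition. Then $|U_0|\le2N$. For nonempty $U$ disjoint from $U_0$, maximality and subadditivity give

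$$(|U_0|+|U|)/6<\omega(U_0\cup U)\le\omega(U_0)+\omega(U),$$

which proves the claim. ∎

**Theorem 3.8** *There is an $f\in\mathcal F$, depending on $n$ and $\epsilon$, with $\min f=f(0)=0$ and the following property. For every set $X\ni0$ of at most $cn\log\mu$ points, some $g\in\mathcal F$ agrees with $f$ on $X$ and has $\min_{B(0,1)}g<-\epsilon$.*

**Proof.** If $|X|\le n$, a linear function of norm one vanishes on $X$. Thus $f=0$ proves the result for bounded $\mu$, once $c$ is small enough. We may assume that $\mu$, and hence $n$, exceeds a large absolute constant.

Put $m=\lfloor\mu^{1/12}\rfloor$ and $L=\lfloor n/m\rfloor$. We use $L$ blocks of $m$ variables. All our functions will ignore the remaining variables, so we work in $\mathbb R^{mL}$. It suffices to treat

$$N:=|X|\le\tfrac14Lm\log m.$$

We normalize the Lipschitz constant at the end.

*The functions.* Let $w_k=-4k$ for $2\le k\le m$, and let $w_1=2m(m+1)-4$. These numbers sum to zero, and $w_k-w_{k+1}\ge4$. Let $I$ consist of the pairs $(\ell,S)$, where $1\le\ell\le L$ and $S$ is a nonempty proper subset of $\{1,\dots,m\}$. For $t\in[-1,1]^I$, set $t_{\ell,S}=0$ when $S$ is empty or full.

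Given $x$, choose for each block an ordering $\pi_\ell$ that lists its coordinates from largest to smallest. Put $S_{\ell,k}=\{\pi_\ell(1),\dots,\pi_\ell(k)\}$. Define a vector $a_x(t)$ and a function $f_t$ by

$$a_x(t)_{\ell,\pi_\ell(k)}=w_k+t_{\ell,S_{\ell,k}}-t_{\ell,S_{\ell,k-1}},\qquad f_t(x)=a_x(t)^Tx.$$

The value $f_t(x)$ does not depend on how ties are broken. The contribution of block $\ell$ is the Lovász extension of the set function

$$F_\ell(S)=w_1+\dots+w_{|S|}+t_{\ell,S}.$$

For distinct $i,j\notin S$,

$$F_\ell(S\cup\{i\})+F_\ell(S\cup\{j\})-F_\ell(S)-F_\ell(S\cup\{i,j\})\ge4-4=0.$$

So $F_\ell$ is submodular. The Lovász extension of a submodular function is convex and is the maximum of the linear functions associated with all orderings [17]. Therefore

$$a_x(t)^Tz\le f_t(z)\quad\text{for all }z,\qquad\|a_x(t)\|\le\Lambda:=7m^2\sqrt L.\tag{10}$$

When $t=0$, these linear functions average to zero. Hence $f_0\ge0=f_0(0)$.

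*Functions consistent with the data.* Let

$$K=\{t\in[-1,1]^I: f_t=f_0\text{ on }X\}.$$

This is a section of the cube by $N$ homogeneous linear equations. We may choose a different $t_x\in K$ for each $x\in X$ and set

$$g(z)=\max_{x\in X}a_x(t_x)^Tz.\tag{11}$$

By (10), $g$ is convex and $\Lambda$-Lipschitz, and it agrees with $f_0$ on $X$. Our task is to find one $z$ at which every term in (11) can be made negative.

*An uncontrolled coordinate in many blocks.* Take $U_0$ from Lemma 3.7. Let $G$ be the set of blocks that occur in fewer than $m\log m$ pairs of $U_0$. Since $|U_0|\le2N$, we have $|G|\ge L/2$.

Now $m\log m\le\sum_{k=1}^{m-1}m/k$. So for each $\ell\in G$ there is a size $k_\ell\le m-1$ such that fewer than $m/k_\ell$ sets $S$ of that size have $(\ell,S)\in U_0$. Some coordinate $i_\ell$ belongs to none of these sets. Define

$$z_0=\sum_{\ell\in G}e_{\ell,i_\ell},\qquad J_x=\{\ell\in G:\pi_\ell(1)=i_\ell\},$$

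where the orderings are those chosen for $x$. The entry of $a_x(t)$ at $(\ell,i_\ell)$ is at most $w_1+2$ if $\ell\in J_x$, and at most $-6$ otherwise. Since $w_1+8\le4m^2$,

$$a_x(t)^Tz_0\le4m^2|J_x|-3L\quad\text{for all }t\in K.\tag{12}$$

Thus $z_0$ serves for every $x$ whose set $J_x$ is small.

*A random correction.* Write $a_x(t)=a_x(0)+D_x^Tt$. Here

$$(D_x\xi)_{\ell,S_{\ell,k}}=\xi_{\ell,\pi_\ell(k)}-\xi_{\ell,\pi_\ell(k+1)}\qquad(1\le k<m),$$

and the other rows of $D_x$ vanish. On the nonzero rows of each block, $D_xD_x^T$ is tridiagonal of order $m-1$, with diagonal entries $2$ and adjacent entries $-1$. Its least eigenvalue there is $4\sin^2(\pi/(2m))\ge4/m^2$.

The set $U_x=\{(\ell,S_{\ell,k_\ell}):\ell\in J_x\}$ is disjoint from $U_0$, because each of its sets contains the corresponding $i_\ell$. Let $\xi\in\mathbb R^{mL}$ be standard Gaussian. By the eigenvalue bound, $D_x\xi$ is distributed as $(2/m)\gamma_{U_x}$ plus an independent centered Gaussian vector. Jensen's inequality, the symmetry of $K$ and Lemma 3.7 show that

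$$Z_x(\xi):=\min_{t\in K}a_x(t)^T\xi\qquad\text{satisfies}\qquad\mathbb EZ_x\le-\frac{|J_x|}{3m}.$$

The function $Z_x$ is $\Lambda$-Lipschitz. Gaussian concentration [5, Theorem 5.6] gives $\Pr(Z_x>\mathbb EZ_x+\Lambda s)\le e^{-s^2/2}$. Take $s=2\sqrt{\log n}$ and note that $N\le n^2/4$. Also, $\Pr(\|\xi\|>2\sqrt{mL})\le1/4$ by Markov's inequality. Hence there is a vector $\xi$ with

$$\|\xi\|\le2\sqrt{mL},\qquad Z_x(\xi)\le-\frac{|J_x|}{3m}+2\Lambda\sqrt{\log n}\quad\text{for all }x\in X.$$

Let $t_x$ attain the minimum defining $Z_x(\xi)$, and put $z=z_0+12m^3\xi$. When we combine this bound with (12), the terms in $|J_x|$ cancel:

$$g(z)\le-3L+168\,m^5\sqrt{L\log n}\le-L.$$

The last inequality holds for large $n$, because $m^5/\sqrt L\le\sqrt2\,n^{-1/24}$. Finally, $\|z\|\le25m^{7/2}\sqrt L$ and $g$ is positively homogeneous, so

$$\frac1\Lambda\,g\Big(\frac z{\|z\|}\Big)\le-\frac1{175\,m^{11/2}}<-\frac1\mu\le-\epsilon.$$

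The functions $f_0/\Lambda$ and $g/\Lambda$ have the required properties. ∎

This completes the proof of (1).

### 3.2 Constrained Certification Results

In the barrier approach, an infeasible point returns the value $\infty$ and nothing else. The analysis in [2] requires poll directions that generate the tangent cones. A degenerate vertex can have exponentially many generators, and a curved cone has infinitely many. The next result needs no generators. We normalize the feasible region so that it contains the unit ball.

**Theorem 3.9** *Let $\Omega\supseteq B(0,1)$ be convex, and suppose that $v^Tz\le1$ on $\Omega$. There is a set $Y$ of at most $Cn\log\mu$ points such that every convex set $\Omega'$ with $\Omega'\cap Y=\Omega\cap Y$ satisfies*

$$v^Tz\le1+\epsilon\|z\|\quad\text{for all }z\in\Omega'.$$

**Proof.** The gauge $p(z)=\inf\{t>0:z/t\in\Omega\}$ belongs to $\mathcal F$, and $v\in\partial p(0)$. Take $X$ and $\delta$ from Corollary 3.5 at $\hat x=0$. For each $x\in X$, put the feasible point $x/(p(x)+\delta)$ in $Y$. If $p(x)>\delta$, also include the infeasible point $x/(p(x)-\delta)$.

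Since $0\in Y$, the set $\Omega'$ contains the origin. Its gauge $p'$ is convex, possibly extended valued, and satisfies $|p'-p|\le\delta$ on $X$. Corollary 3.5 and positive homogeneity give $p'(z)\ge v^Tz-\epsilon\|z\|$ for every $z$. On $\Omega'$ we have $p'\le1$. ∎

For a differentiable objective, the condition $-\nabla f(\hat x)\in N_\Omega(\hat x)$ says that one linear inequality is valid on $\Omega$. So, given the gradient, $O(n\log n)$ feasibility tests certify this condition to any accuracy on a bounded region. Applying the theorem to an epigraph handles a nonsmooth objective and the constraints together.

**Corollary 3.10** *Let $f:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be convex and bounded below, and suppose that its domain has nonempty interior. For all $\epsilon,R>0$ there is a set $X$ of at most $Cn\log n$ points such that every convex $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ agreeing with $f$ on $X$ satisfies $g\ge\min_Xf-\epsilon$ on $B(0,R)$.*

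**Proof.** The epigraph of $f$ contains a ball of some radius $\rho>0$ about a point $(x_0,t_0)$. Put $f_*=\inf f$ and $D=t_0-f_*>0$. The inequality $(t_0-t)/D\le1$ is valid on the epigraph.

After translation and scaling, apply Theorem 3.9 in $\mathbb R^{n+1}$ with an accuracy $\eta\le1/2$. Let $X$ consist of the projections of the resulting points onto $\mathbb R^n$, together with one point where $f\le f_*+\epsilon/2$. Its size is at most $Cn\log n$ for every $\eta$.

If $g=f$ on $X$, the two epigraphs contain the same test points. Suppose that $g(z)\le f_*-\epsilon/2$ for some $z\in B(0,R)$. Then $(z,f_*-\epsilon/2)$ lies in the epigraph of $g$, and Theorem 3.9 gives

$$\frac{\epsilon}{2D}\le\frac\eta\rho\,(R+\|x_0\|+D+\epsilon).$$

Choose $\eta$ small enough that this fails. Then $g>f_*-\epsilon/2\ge\min_Xf-\epsilon$ on $B(0,R)$. ∎

### 3.3 Results for Surrogate Families

We return to the algorithm of Section 2. Small certificates limit the cost of finding a solution when the objective belongs to a small family of models. The argument adapts the halving method of query learning; see Hegedüs [11].

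**Theorem 3.11** *Let $f:\mathbb R^n\to\mathbb R$ be convex. If the algorithm stops, then $f(x_k)\le\min_\Omega f+3\epsilon$. Suppose also that $f$ is within $\delta/3$ on $B(0,2)$ of some member of a known family of $M$ functions in $\mathcal F$. Then there is a deterministic SEARCH rule for which the algorithm stops after at most $Cn(1+\log M)\log\mu$ evaluations.*

**Proof.** At termination, Corollary 3.5 gives $f(z)\ge s_k(x_k)-2\epsilon\ge f(x_k)-3\epsilon$ on $\Omega$.

For the second claim, put $\eta=\delta/3$. Discard a model whenever it differs from an observed value by more than $\eta$. All evaluations will be in $B(0,2)$, so at least one model survives. Let $\phi$ be the pointwise lower median of the surviving models. It is 1-Lipschitz. Any observation with $|f-\phi|>\eta$ discards at least half of the models.

Suppose that there are points of $B(0,2)$ and a convex combination $z_0=\sum_{i=1}^{n+1}\lambda_iz_i$ with

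$$\phi(z_0)>\sum_i\lambda_i\phi(z_i)+2\eta.$$

The SEARCH evaluates $f$ at these $n+2$ points. Since $f$ is convex, $|f-\phi|>\eta$ at one of them. Recompute $\phi$ and repeat until no such points exist.

By Carathéodory's theorem, the convex envelope $\check\phi$ of $\phi$ on $B(0,2)$ now lies between $\phi-2\eta$ and $\phi$. Take

$$s_k(x)=\inf_{y\in B(0,2)}\{\check\phi(y)+\|x-y\|\}.$$

Then $s_k\in\mathcal F$, and $\phi-2\eta\le s_k\le\phi$ on $B(0,2)$. If the POLL does not stop the algorithm, it finds a point with $|f-s_k|>3\eta$, and hence with $|f-\phi|>\eta$. Every batch of evaluations except the last therefore halves the family, and each batch has at most $Cn\log\mu$ points. ∎

**Remark 3.12** *Suppose that $f$ belongs to a known subfamily of $\mathcal F$ indexed by $[0,1]^p$, whose values on $B(0,2)$ are 1-Lipschitz in the parameter for the maximum norm. A grid of parameters gives a bound of $O(pn\log^2\mu\,\log(n/\epsilon))$ evaluations. The dependence on the parameter may be nonlinear and nonconvex.*

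## 4 Concluding Remarks

At a differentiable minimizer of a convex function, one sufficiently small coordinate poll certifies any prescribed accuracy. Without differentiability, the worst-case cost rises by a factor of order $\log\min\{n,1/\epsilon\}$. This increase cannot be avoided by any placement of the points. In exchange for a logarithmic factor, a POLL step can verify a sufficiently accurate surrogate, and general convex constraints with nonempty interior can be handled by the barrier approach. The polls must be adapted to the problem, so this is consistent with the limitations of fixed direction sets described in [1] and [2].

We have counted only evaluations of the true objective, and have not bounded the work needed to design a poll or manage a family of surrogates. The constants in (1) are far apart. Finally, the tolerance $\delta$ is polynomially small in $n$ for fixed $\epsilon$, but only quasi-polynomially small when $\epsilon$ is a negative power of $n$. We do not know whether certificates of nearly linear size can always tolerate errors that are polynomial in $\epsilon/n$.

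## References

[1] Audet C. (2004), "Convergence results for generalized pattern search algorithms are tight," *Optimization and Engineering* 5, 101–122.

[2] Audet C. and Dennis J.E. Jr. (2000), "Analysis of generalized pattern searches," CRPC-TR00814, Rice University.

[3] Audet C. and Dennis J.E. Jr. (2006), "Mesh adaptive direct search algorithms for constrained optimization," *SIAM Journal on Optimization* 17, 188–217.

[4] Booker A.J., Dennis J.E. Jr., Frank P.D., Serafini D.B., Torczon V. and Trosset M.W. (1999), "A rigorous framework for optimization of expensive functions by surrogates," *Structural Optimization* 17, 1–13.

[5] Boucheron S., Lugosi G. and Massart P. (2013), *Concentration Inequalities*, Oxford University Press.

[6] Bubeck S. and Eldan R. (2015), "The entropic barrier: a simple and optimal universal self-concordant barrier," arXiv:1412.1587.

[7] Clarke F.H. (1990), *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia.

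[8] Dobbins M.G. (2015), "A point in a $nd$-polytope is the barycenter of $n$ points in its $d$-faces," *Inventiones Mathematicae* 199, 287–292.

[9] Fradelizi M. (1997), "Sections of convex bodies through their centroid," *Archiv der Mathematik* 69, 515–522.

[10] Graur A., Pollner T., Ramaswamy V. and Weinberg S.M. (2020), "New query lower bounds for submodular function minimization," *Innovations in Theoretical Computer Science*.

[11] Hegedüs T. (1995), "Generalized teaching dimensions and the query complexity of learning," *Conference on Computational Learning Theory*, 108–117.

[12] Kerger P. (2026), "Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values," arXiv:2607.13335.

[13] Kiwiel K.C. (2010), "A nonderivative version of the gradient sampling algorithm for nonsmooth nonconvex optimization," *SIAM Journal on Optimization* 20, 1983–1994.

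[14] Kolda T.G., Lewis R.M. and Torczon V. (2003), "Optimization by direct search: new perspectives on some classical and modern methods," *SIAM Review* 45, 385–482.

[15] Lee T. (2026), "Finding and certifying weighted minimum cuts with cut queries," arXiv:2611.03107.

[16] Lee Y.T., Sidford A. and Vempala S.S. (2018), "Efficient convex optimization with membership oracles," *Conference on Learning Theory*.

[17] Lovász L. (1983), "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 235–257.

[18] Nemirovski A., Onn S. and Rothblum U.G. (2010), "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research* 35, 52–78.

[19] Nesterov Y. and Nemirovskii A. (1994), *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia.

[20] Pisier G. (1981), "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

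[21] Protasov V.Yu. (1996), "Algorithms for approximate calculation of the minimum of a convex function from its values," *Mathematical Notes* 59, 69–74.

[22] Schneider R. (2014), *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press.

[23] Vaaler J.D. (1979), "A geometric inequality with applications to linear forms," *Pacific Journal of Mathematics* 83, 543–553.
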